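# Deep Metric Learning with Chance Constraints: A Cube-Root Law for the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chance constrained deep metric learning (DML) seeks an embedding whose distances misjudge a random pair with probability at most $\varepsilon$. We ask how small $\varepsilon$ can be in a $D$-dimensional embedding space when the classes overlap. For two classes, one dimension attains the Bayes level. For any fixed number of classes, we construct an embedding within $\exp(-cD^{1/3})$ of that level. We show that the exponent $1/3$ is optimal for every distribution satisfying a local nondegeneracy condition, including three Gaussians in the plane. Equivalently, tolerance $\delta$ costs $\log^3(1/\delta)$ dimensions, up to a $\log\log(1/\delta)$ factor that we identify with the classical gap for spherical codes. With arbitrarily many classes, the worst-case cost is $\Theta(1/\delta)$.

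## 1. Introduction

DML represents samples by vectors so that Euclidean distance tells whether two samples share a class. Gürbüz, Can and Alatan [1] express this goal as a chance constraint: a random pair should fall on the wrong side of a distance threshold with probability at most $\varepsilon$. They then search for a feasible point through a sequence of proxy-based problems. This formulation invites a prior question: *"In which dimension does a feasible point exist?"*

If inputs determine labels, a line suffices, with one point per class. If classes overlap, no rule beats the Bayes level, which is attained by thresholding the inner product of two class posteriors [2]. One might therefore expect $C$ dimensions to suffice for $C$ classes. However, two ambiguous samples with the *same* posterior can be more likely to disagree than to agree. An embedding must separate such samples while keeping both near the confident samples they resemble.

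We show that this conflict repeats at every scale of ambiguity and forms a binary tree of constraints. Tolerance $\delta$ exposes $L\asymp\log(1/\delta)$ levels of the tree. Those levels force exponentially many directions whose inner products are at most about $1/L$, which takes roughly $L^3$ dimensions. Conversely, we turn any such family of directions into a feasible embedding.

## 2. Related Work

Our contributions are *i)* a dimension lower bound for each nondegenerate distribution, *ii)* a construction that matches it up to the gap for spherical codes, *iii)* the worst-case dimension for arbitrarily many classes, and *iv)* the number of proxies needed to cover a near-optimal embedding. We know of no earlier rates for this problem.

**DML with uncertain labels.** Mahamud and Hebert [3] study the label mismatch probability as a distance and note that it is not a metric. Zhou, Wang and Zhou [2] derive the Bayes rule for the hinge loss and approximate it by networks that multiply estimated posteriors. Levi et al. [4] show that label noise makes margin losses collapse classes. We instead study the best error available to any Euclidean embedding.

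**Embedding dimension.** Dimension bounds for finite sets of comparisons appear in [5, 6]. Our many-class lower bound uses VC counting, as [6] does. Li et al. [7] control the approximation error of inner-product scores by a spectral tail. In our problem the similarity kernel has rank at most $C$, so that tail vanishes and the obstruction is of a different kind.

**Geometric representation of graphs.** Representing edges with a margin and then reducing the dimension is a classical technique [8, 9], and our construction borrows this idea. Placing vertices in a degeneracy order is also known [5, 10]. Applied directly to margins of size $\delta$, dimension reduction costs order $\delta^{-2}$. We avoid that cost by making the delicate comparisons exact. The *edges* of a binary tree of height $H$ can be represented by a distance threshold in $\Theta(H/\log H)$ dimensions (Frankl and Maehara; see [11]). Its *ancestor relation* needs only three dimensions with two encoders [12]. With one Euclidean encoder, we prove that the ancestor relation needs $\Omega(H^3/\log H)$ dimensions, where a volume argument gives $\Omega(H)$. Accumulating a Hilbert space inequality along a tree is in the spirit of Bourgain [13].

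## 3. Notation and Problem Definition

Let $p$ be a distribution on $\mathcal X\times[C]$ whose marginal $\mu$ on $\mathcal X$ has no atoms. Draw $(x,y)$ and $(x',y')$ independently from $p$. Set $\iota=1$ if $y=y'$ and $\iota=-1$ otherwise. For measurable $f:\mathcal X\to\mathbb R^D$, write $\|x-x'\|_f=\|f(x)-f(x')\|_2$. The constraint of [1] is

$$V(f):=\Pr\big[\iota\,(\|x-x'\|_f-\beta)\ge0\big]\le\varepsilon .$$

By rescaling $f$, we take $\beta=1$.

Let $\eta(x)\in\mathbb R^C$ be the class posterior. The two labels agree with conditional probability $s=\langle\eta(x),\eta(x')\rangle$, so the Bayes level is $\varepsilon^*=\mathbb E\min\{s,1-s\}$. With $m=2s-1$ and $h(x)=\|\eta(x)\|^2-\frac12$, we have

$$m(x,x')=h(x)+h(x')-\|\eta(x)-\eta(x')\|^2. \tag{3.1}$$

Call a pair *misplaced* if $m\cdot(\|x-x'\|_f-1)\ge0$. Conditioning on the inputs gives

$$V(f)-\varepsilon^*\ \ge\ \mathbb E\big[|m|\,\mathbb 1(\text{misplaced})\big], \tag{3.2}$$

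with equality when the tie $\|x-x'\|_f=1$ has probability zero. We call the left side the *excess* of $f$.

Our objects are $\Delta_p(D)$, the infimum of the excess in dimension $D$, and $\dim_p(\delta)$, the least dimension in which the constraint is feasible at $\varepsilon=\varepsilon^*+\delta$. Throughout, $0<\delta<1$, and subscripts on positive constants show what they depend on.

## 4. Method

We bound $\dim_p(\delta)$ on both sides by the dimension of a spherical code. We first extract a code from a feasible embedding and then build a feasible embedding from a code. The proofs are in the appendix.

### 4.1. Spherical Codes

A *$k$-code* is a set of $2^k$ unit vectors with pairwise inner products at most $1/k$. Let $\Psi(k)$ be the least dimension containing one. The following estimates are classical [14, 15], and we include a proof for completeness.

**Lemma 4.1.** *For $k\ge64$, we have $ck^3/\log k\le\Psi(k)\le3k^3$. Moreover, independent uniform elements $e,e'$ of any $k$-code satisfy $\Pr[|\langle e,e'\rangle|>2/k]\le4/k$.*

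### 4.2. Bounding the Dimension from Below

The obstruction is a tree whose nodes stay close to their ancestors and far from their peers.

**Lemma 4.2.** *Let $\ell\ge1$ be an integer. Assign a point $u_w\in\mathbb R^D$ to each binary word $w$ of length at most $H=1600\ell$, including the empty word. Suppose that*

- *$\|u_w-u_{w'}\|\le1$ whenever $w$ is a prefix of $w'$;*
- *$\|u_w-u_{w'}\|\ge1$ whenever $w\ne w'$ have equal length.*

*Then $D\ge\Psi(\ell)$.*

By (3.1), two samples with a common value $h>0$ should be close exactly when their posteriors are within $\sqrt{2h}$. Neighborhoods therefore split repeatedly as $h$ decreases to zero, which produces such a tree.

We say that $p$ has a *regular overlap* if $\mathcal X\subset\mathbb R^d$ has an interior point $x_0$ such that

- near $x_0$, the map $\eta$ is continuously differentiable and $\mu$ dominates a positive multiple of Lebesgue measure;
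- $h(x_0)=0$, $\nabla h(x_0)\ne0$, and the Jacobian $\eta'(x_0)$ has rank at least two.

**Proposition 4.3.** *If $p$ has a regular overlap, then for all sufficiently small $\delta$,*

$$\dim_p(\delta)\ge\Psi\big(\lfloor c_p\log(1/\delta)\rfloor\big).$$

### 4.3. Constructing a Feasible Embedding

For the converse, we divide the samples into cells whose posterior diameter is about $\sqrt h$. Each cell interacts with only $O_C(L)$ cells that precede it in a coarse-to-fine order. We give all interacting cells *exactly* the same inner product, so that a small copy of the posterior decides each comparison between them. All other cells lie safely beyond the threshold.

> **Algorithm 1: Multiscale Code Embedding**
>
> 1. Divide the samples into $L+1$ layers according to $h$, and divide each layer into cells.
> 2. Split the cells of the most ambiguous layer further, using $2^L$ bins of equal probability.
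> 3. Assign a codeword to each cell.
> 4. From coarse to fine, add small multiples of neighboring codewords to equalize the inner products of interacting cells.
> 5. Append the scaled posterior and coordinates that equalize the norms.

**Proposition 4.4.** *For every $p$ with $C$ classes,*

$$\dim_p(\delta)\le\Psi(k)+k,\qquad k=4000\cdot70^C\,\lceil\log_2(3/\delta)\rceil .$$

Substituting Lemma 4.1 into the two propositions gives our main result.

**Corollary 4.5 (cube-root law).** *If $p$ has a regular overlap, then for small $\delta$,*

$$c_p\,\frac{\log^3(1/\delta)}{\log\log(1/\delta)}\ \le\ \dim_p(\delta)\ \le\ c_C\log^3(1/\delta).$$

*Equivalently, for large $D$,*

$$\exp\!\big(-c'_p(D\log D)^{1/3}\big)\ \le\ \Delta_p(D)\ \le\ \exp\!\big(-c'_CD^{1/3}\big).$$

In particular, no finite dimension attains the Bayes level. The two propositions evaluate the same function $\Psi$ at arguments that differ by a constant factor. The remaining logarithm is therefore the gap in Lemma 4.1, which to our knowledge is open.

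### 4.4. Increasing the Classes and the Proxies

The constant in Proposition 4.4 grows with $C$. Without a bound on $C$, the optimal rate is polynomial.

**Proposition 4.6.** *Every $p$ satisfies $\dim_p(\delta)\le8/\delta$. Conversely, for every $D$, some $p$ with $32D+33$ classes satisfies $\Delta_p(D)\ge1/(2560(D+1))$. Hence $\sup_p\dim_p(\delta)=\Theta(1/\delta)$.*

The analysis in [1] favors proxies that cover the embedded data with a small radius. At radius $\beta/2$, any two samples sharing a proxy are judged similar. We can determine how many such proxies a near-optimal embedding requires.

**Corollary 4.7.** *Suppose $\mu(h<0)>0$. Let $K_p(\delta)$ be the least number of open balls of radius $\frac12$ that cover the image of some embedding with excess at most $\delta$, in any dimension. Then $c_p/\delta\le K_p(\delta)\le c_C/\delta$.*

Thus polylogarithmically many dimensions suffice, while the number of proxies must grow like $1/\delta$.

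### 4.5. Implementation Details

**Embedding function.** If $f_n\to f$ almost everywhere, then $\limsup V(f_n)\le V(f)$ by Fatou's lemma, because violation is a closed condition. On a compact subset of $\mathbb R^d$, every measurable $f$ is such a limit of ReLU networks. Restricting to ReLU networks of arbitrary size therefore leaves $\Delta_p(D)$ unchanged.

**Normalization.** Our constructions have constant norm, and our lower bounds allow every embedding. The dimension bounds thus also hold for cosine similarity with a tunable threshold.

## 5. Worked Example

We report no experiments, and illustrate the results on a model that can be checked by hand.

**Setup.** Take three Gaussian classes in $\mathbb R^2$ with positive priors, a common covariance and non-collinear means. The two log-odds against the third class form an invertible affine map. Hence $\eta$ is a diffeomorphism onto the open simplex.

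**Results.** Choose $x_0$ with $\eta(x_0)=(\frac23,\frac16,\frac16)$. Then $h(x_0)=0$. Also $\nabla h(x_0)\ne0$, since the center of the simplex is the only critical point of the squared norm. Corollary 4.5 applies, and this planar problem has $\Delta_p(D)=\exp(-D^{1/3+o(1)})$. The same holds after conditioning on a compact disc around $x_0$.

**Ablations.** With two classes, $m=(2\eta_1(x)-1)(2\eta_1(x')-1)$, so the scalar embedding $2\cdot\mathbb 1(\eta_1>\frac12)$ has zero excess. With an unnormalized inner product in place of distance, the posterior itself attains the Bayes level. Both the third class and the distance threshold are essential.

## 6. Conclusion

We determined the dimension at which the chance constraint of DML becomes feasible near the Bayes level. It is one for two classes, $\log^{3+o(1)}(1/\delta)$ for a fixed distribution with a regular overlap, and $\Theta(1/\delta)$ in the worst case. These are asymptotic existence results. Their constants are too large to prescribe a practical dimension, and we do not claim that training finds the embeddings. The sharp joint dependence on $C$ and $\delta$ remains open.

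## References

[1] Y. Z. Gürbüz, O. Can, A. A. Alatan. Deep metric learning with chance constraints. WACV, 2024. arXiv:2209.09060.

[2] J. Zhou, P. Wang, D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. arXiv:2405.06415.

[3] S. Mahamud, M. Hebert. The optimal distance measure for object detection. CVPR, 2003.

[4] E. Levi, T. Xiao, X. Wang, T. Darrell. Rethinking preventing class-collapsing in metric learning with margin-based losses. arXiv:2006.05162.

[5] D. Avdiukhin, V. Chatziafratis, O. Fischer, G. Yaroslavtsev. Embedding dimension of contrastive learning and $k$-nearest neighbors. NeurIPS, 2024.

[6] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

[7] Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388.

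[8] P. Frankl, H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. J. Combin. Theory B, 1988.

[9] R. Bhattacharjee, S. Dasgupta. What relations are reliably embeddable in Euclidean space? ALT, 2020.

[10] P. Angelini et al. Geometric realizations of dichotomous ordinal graphs. SoCG, 2025.

[11] D. J. Altschuler, P. Dodos, K. Tikhomirov, K. Tyros. A universal threshold for geometric embeddings of trees. arXiv:2504.15212.

[12] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520.

[13] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. Israel J. Math., 1986.

[14] G. A. Kabatiansky, V. I. Levenshtein. Bounds for packings on a sphere and in space. Probl. Inf. Transm., 1978.

[15] L. R. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory, 1974.

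[16] R. M. Dudley. Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. Adv. Math., 1979.

[17] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.

## A. Appendix

### A.1. Proof for Lemma 4.1

Draw $2^k$ independent normalized sign vectors in dimension $3k^3$. By Hoeffding's inequality, some inner product exceeds $1/k$ with probability at most $4^k\exp(-3k/2)<1$. This proves the upper bound.

For the rest we use the moment method of Welch and Sidelnikov. Let $t=\langle e,e'\rangle$ for a $k$-code in $\mathbb R^D$. For odd $r\le k/\log_2k$, we have $\mathbb Et^r=\|\mathbb Ee^{\otimes r}\|^2\ge0$, and so

$$\mathbb E|t|^r\le2\,\mathbb Et_+^r\le2(k^{-r}+2^{-k})\le4k^{-r}. \tag{A.1}$$

Since $k\ge64$, the odd $r$ in $[\log_2k,\log_2k+2)$ is admissible. Markov's inequality gives $\Pr[|t|>2/k]\le4\cdot2^{-r}\le4/k$.

Now take the largest admissible $r=2j+1$. The second moment matrix $S$ of $e^{\otimes j}$ has trace one and rank at most $\binom{D+j-1}{j}\le(3(D+j)/j)^j$. Also $\mathbb Et^{2j}=\operatorname{tr}S^2\ge1/\operatorname{rank}S$. By (A.1),

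$$\frac{j}{3(D+j)}\le(\mathbb Et^{2j})^{1/j}\le(\mathbb E|t|^r)^{2/r}\le\frac3{k^2}.$$

Thus $D\ge j(k^2/9-1)\ge ck^3/\log k$. ∎

### A.2. Proof for Lemma 4.2

Draw a uniform word of length $H$, and let $\mathcal F_k$ be generated by its first $k$ letters. Let $U_k$ be the point assigned to that prefix, and put $X=U_H$. Define

$$v_k=\mathbb E\|X-\mathbb E[X\mid\mathcal F_k]\|^2,\qquad d_i=\sqrt{v_{i-1}-v_i}\quad(i\ge1).$$

Thus $d_i$ is the $L^2$ norm of the $i$-th martingale difference of $X$. The prefix condition at the root gives $v_0\le1$. We show that $v_k\le\frac12+100/k$ and then extract a code.

**One level.** Fix $k$, and let $b_1,\dots,b_k$ be the $L^2$ norms of the martingale differences of $U_k$. The prefix condition, orthogonality and the triangle inequality give

$$1\ge\mathbb E\|X-U_k\|^2\ge v_k+\sum_{i=1}^k(b_i-d_i)^2. \tag{A.2}$$

Given $\mathcal F_j$, two independent continuations to length $k$ differ with probability $1-2^{j-k}$. Variance is half the mean squared distance between independent copies, so the separation condition gives

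$$\sum_{j<i\le k}b_i^2\ge\tfrac12(1-2^{j-k}),\qquad 0\le j\le k.$$

Define $a_i\in[0,b_i]$ by requiring $\sum_{i>j}a_i^2=\min\{\frac12,\sum_{i>j}b_i^2\}$ for every $j$. Then

$$a_i^2\le2^{i-k-1},\qquad \sum_{i=1}^k a_i^2\ge\tfrac12-2^{-k-1}.$$

We also have $(b_i-d_i)^2\ge a_i^2-2a_id_i$. Indeed, the right side is nonpositive if $a_i\le d_i$, and otherwise $(b_i-d_i)^2\ge(a_i-d_i)^2$.

Set $\rho=2^{-1/2}$, $d_0=1$ and $Q_k=\sum_{i=0}^k\rho^{k-i}d_i^2$. Substituting into (A.2), absorbing $2^{-k-1}$ into the term $i=0$, and applying Cauchy–Schwarz yields

$$v_k-\tfrac12\le\sqrt2\sum_{i=0}^k\rho^{k-i}d_i\le\sqrt{\frac{2Q_k}{1-\rho}}\le3\sqrt{Q_k}.$$

**All levels.** Put $P_k=v_k-\frac12+Q_k$. Since $Q_k\le1+v_0\le2$, we have $P_k\le5\sqrt{Q_k}$. From $Q_{k+1}=\rho Q_k+d_{k+1}^2$ we obtain

$$P_k-P_{k+1}=(1-\rho)Q_k\ge0.$$

If $P_{k+1}>0$, this difference is at least $P_k^2/100\ge P_kP_{k+1}/100$. Therefore $1/P_k$ grows by at least $1/100$ per step as long as $P_k$ stays positive. Once nonpositive, $P_k$ remains so. In both cases $v_k-\frac12\le P_k\le100/k$.

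**Extracting a code.** Take $k=800\ell=H/2$ and $\xi=100/k=1/(8\ell)$. For some word of length $k$, its $2^k$ descendant leaves have mean squared distance at most $\frac12+\xi$ from their centroid. Move that centroid to the origin. By Markov's inequality, at least $\xi2^k\ge2^\ell$ of these leaves have squared norm at most $\frac12+2\xi\le\frac34$.

Any two of them, $u$ and $u'$, are at distance at least one. Hence they are nonzero, lie on different rays, and satisfy

$$2\langle u,u'\rangle\le\|u\|^2+\|u'\|^2-1\le4\xi .$$

If their inner product is positive, both squared norms exceed $\frac14$. Their cosine is therefore at most $8\xi=1/\ell$. Normalizing gives an $\ell$-code. ∎

### A.3. Proof for Proposition 4.3

**Coordinates.** Since $\eta'(x_0)$ has rank at least two, there is $a\perp\nabla h(x_0)$ with $\|\eta'(x_0)a\|=1$. The implicit function theorem gives a continuously differentiable map

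$$\phi(t,\xi)=x_0+ta+q(t,\xi)\nabla h(x_0),\qquad h(\phi(t,\xi))=\xi,$$

with $q(0,0)=\partial_tq(0,0)=0$. Put $\psi=\eta\circ\phi$, so that $\|\partial_t\psi(0,0)\|=1$. Choose $r\le1$ so small that $\phi([0,r]^2)$ lies in the open neighborhood where the overlap assumptions hold, and on that square

$$\|\partial_t\psi-\partial_t\psi(0,0)\|\le\tfrac12,\qquad \|\partial_\xi\psi\|\le1/r.$$

**The tree.** Let $\sigma_i=r\,100^{-i}$. To a word $w$ of length $i\le H$, assign

$$t_w=\sum_{l=1}^iw_l\sigma_l,\qquad x_w=\phi(t_w,\sigma_i^2/100).$$

If $w$ is a prefix of $w'$, then $|t_w-t_{w'}|\le\sigma_i/99$. Their posteriors are thus within $\frac32\sigma_i/99+\sigma_i/100\le\sigma_i/20$, and (3.1) gives $m(x_w,x_{w'})\ge\sigma_i^2/200$.

If $w\ne w'$ both have length $i$, then $t_w-t_{w'}$ is a nonzero integer multiple of $\sigma_i$. Their posteriors are at least $\sigma_i/2$ apart, so $m(x_w,x_{w'})\le\sigma_i^2(\frac1{50}-\frac14)$.

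In both cases $|m|\ge\gamma:=\sigma_H^2/200$.

**Sampling.** The function $m$ is locally Lipschitz. Hence there are balls $B_w$ around the $x_w$, of radius $c_p\gamma$ and measure at least $c'_p\gamma^d$, on which these signs persist with $|m|\ge\gamma/2$.

Let $f$ have excess at most $\delta$. Independently draw one sample from each $\mu(\cdot\mid B_w)$. By (3.2), a given pair of distinct words of either kind is misplaced with probability at most

$$\frac{2\delta}{\gamma\,\mu(B_w)\mu(B_{w'})}\le c''_p\,\delta\,\gamma^{-2d-1}.$$

There are fewer than $4^{H+1}$ pairs, and $\gamma=r^2\,10^{-4H}/200$. For small $\delta$, the union bound is therefore below one whenever $H$ is at most a sufficiently small multiple of $\log(1/\delta)$. For some draw, the embedded samples then satisfy both conditions of Lemma 4.2. Taking $H=1600\ell$ proves the claim. ∎

### A.4. Proof for Proposition 4.4

Set $L=\lceil\log_2(3/\delta)\rceil$, $M=70^CL$, $k=4000M$ and $\tau=1/(100M)$.

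**Cells.** For $0\le j<L$, layer $j$ is $\{4^{-j-1}<h\le4^{-j}\}$. Layer $L$ is $\{h\le4^{-L}\}$. Tile $\mathbb R^C$ by half-open cubes of diameter $2^{-j-1}$, and partition layer $j$ by the cube containing $\eta(x)$. As $\mu$ has no atoms, $\mathcal X$ splits into $2^L$ bins of equal measure. Refine layer $L$, and only that layer, by these bins.

Call the resulting nonempty sets *cells*. A cell $v$ has a layer $j(v)$ and a cube center $c_v$. Fix a total order $\prec$ in which layers are nondecreasing, and define

$$N_r(v)=\{u\prec v:\ j(u)<L,\ \|c_u-c_v\|\le r\,2^{-j(u)}\}.$$

The unit ball of $\mathbb R^C$ has volume at most $(2\pi\mathrm e/C)^{C/2}$, and a cube of layer $j$ has side $2^{-j-1}/\sqrt C$. Comparing volumes in each layer gives

$$|N_8(v)|\le L\,(16.5\sqrt{2\pi\mathrm e})^C\le M.$$

All occupied cubes lie in the ball of radius $\frac32$. The same comparison bounds the number of cells by $(L+1)2^L(13\cdot2^L)^C\le2^k/4$.

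The triangle inequality gives two further facts:

- if $u\in N_2(v)$, then $N_2(u)\subset N_4(v)$;
- if $u\prec w$ both belong to $N_4(v)\cup\{v\}$, then $u\in N_8(w)$.

Call $u\prec v$ *linked* if $u\in N_2(v)$.

**Codewords.** Fix a $k$-code in dimension $\Psi(k)$. Say that two codewords *conflict* if their inner product exceeds $2/k=\tau/20$ in absolute value. Call a codeword *good* if it conflicts with at most a fraction $8/k$ of the code. By Lemma 4.1 and Markov's inequality, at least half are good.

In the order $\prec$, give each cell $v$ an unused good codeword $e_v$ that conflicts with no $e_u$ for $u\in N_8(v)$. This is possible because earlier choices exclude a fraction at most $\frac14+8M/k<\frac12$ of the code. Consequently,

$$|\langle e_u,e_w\rangle|\le\tau/20\quad\text{for distinct }u,w\in N_4(v)\cup\{v\}. \tag{A.3}$$

**Exact inner products.** We inductively construct

$$g_v=e_v+\sum_{w\in N_2(v)}\lambda_{vw}e_w,\qquad 0\le\lambda_{vw}\le2\tau,$$

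such that $\langle g_u,g_v\rangle=\tau$ for all $u\in N_2(v)$. The coefficients of any such vector sum to at most $1.02$.

The required equations are $A\lambda=b$, indexed by $N_2(v)$, with $A_{uw}=\langle g_u,e_w\rangle$ and $b_u=\tau-\langle g_u,e_v\rangle$. All codewords involved are covered by (A.3). Hence each entry of $A-I$ has magnitude at most $3\tau$, and $|b_u-\tau|\le0.06\tau$.

It follows that $\lambda\mapsto b-(A-I)\lambda$ contracts the maximum norm by a factor $3\tau M=0.03$. It maps $[0,2\tau]^{N_2(v)}$ into $[0.88\tau,1.12\tau]^{N_2(v)}$. Its fixed point supplies the coefficients.

If distinct cells $u,v$ are not linked, then $g_u$ and $g_v$ share only the codewords indexed by $N_2(u)\cap N_2(v)$. Since all coefficients are nonnegative,

$$\langle g_u,g_v\rangle\le4M\tau^2+1.02^2/k\le\tau/10.$$

Similarly, (A.3) gives $\big|\|g_v\|^2-1\big|\le4M\tau^2+1.02^2\tau/20\le\tau/10$.

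**The embedding.** Greedily assign to each cell a standard basis vector $o_v\in\mathbb R^{M+1}$, so that linked cells receive different vectors. For $x\in v$, set

$$F(x)=\big(g_v,\ \sqrt{\tau/10}\,\eta(x),\ a(x)\,o_v\big),$$

where $a(x)\ge0$ is chosen to make $\|F(x)\|^2=1+\tau/5$. The norm estimate above shows that this is possible with $a(x)^2\le3\tau/10$. The dimension is $\Psi(k)+C+M+1\le\Psi(k)+k$.

Choose $\theta\in(0,2^{-L})$ with $\Pr[m=\theta]=0$. Put

$$T=\tau+\tau(1+\theta)/20,\qquad f=F\big/\sqrt{2(1+\tau/5-T)}.$$

Then $\|x-x'\|_f-1$ has the sign of $T-\langle F(x),F(x')\rangle$. There are three cases.

*i) Linked cells.* Here $\langle F(x),F(x')\rangle=\tau+\tau(1+m)/20$. The pair is close exactly when $m>\theta$, so a misplaced pair has $|m|\le\theta$.

*ii) Distinct unlinked cells $u\prec v$.* Here $\langle F(x),F(x')\rangle\le\tau/2<T$, so the pair is far. If $m>0$, then (3.1) gives $\|\eta(x)-\eta(x')\|<\sqrt2\cdot2^{-j(u)}$. Hence

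$$\|c_u-c_v\|<(\sqrt2+\tfrac12)2^{-j(u)}<2\cdot2^{-j(u)}.$$

As the cells are not linked, both must lie in layer $L$. A misplaced pair therefore has $|m|\le2\cdot4^{-L}$.

*iii) The same cell.* Here $\langle F(x),F(x')\rangle\ge\|g_v\|^2>T$, so the pair is close. In a layer $j<L$ this is correct, because $m>2\cdot4^{-j-1}-4^{-j-1}>0$. In layer $L$ the samples share a bin, which has probability $2^{-L}$.

Ties have probability zero, so (3.2) is an equality. The excess is at most $\theta+2\cdot4^{-L}+2^{-L}\le3\cdot2^{-L}\le\delta$. ∎

### A.5. Proof for Proposition 4.6

**Upper bound.** Order the class priors as $\pi_1\ge\pi_2\ge\cdots$, padding with zeros. Let $\bar\eta$ consist of the first $q$ coordinates of $\eta$, and let $\bar s=\langle\bar\eta(x),\bar\eta(x')\rangle\le s$. Independence gives

$$\mathbb E(s-\bar s)=\sum_{c>q}\pi_c^2\le\pi_{q+1}(1-q\pi_{q+1})\le\frac1{4q}.$$

Split $\mathcal X$ into $B$ bins of equal measure, and let $o(x)\in\mathbb R^B$ indicate the bin of $x$. Choose $\theta\in(0,1/B)$ such that the embedding

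$$f(x)=\frac{\big(\bar\eta(x),\ \sqrt{1-\|\bar\eta(x)\|^2}\;o(x)\big)}{\sqrt{1-\theta}}$$

has ties with probability zero. This excludes only countably many values of $\theta$.

Samples in different bins are close exactly when $2\bar s-1>\theta$. If such a pair is misplaced, then $0\le m\le\theta+2(s-\bar s)$. Samples share a bin with probability $1/B$. Hence

$$V(f)-\varepsilon^*\le2/B+2\,\mathbb E(s-\bar s). \tag{A.4}$$

Taking $q=B=\lceil3/\delta\rceil$ gives excess at most $\delta$ in dimension at most $8/\delta$.

**Lower bound.** Let $n=16(D+1)$. Use the classes $0$ and $(i,\pm1)$ for $i\in[n]$, with basis vectors $o_0$ and $o_{i,\pm1}$. Choose $a\in(0,1/\sqrt2)$ with $2a^2+(1-a)^2/n=1$. On $\mathcal X=[0,1]$ with Lebesgue measure, distribute half the mass equally among the posteriors

$$\eta^{i}=a\,o_0+(1-a)\,o_{i,1},\qquad i\in[n],$$

and the other half equally among

$$\eta^{\sigma}=a\,o_0+\frac{1-a}{n}\sum_{i=1}^no_{i,\sigma_i},\qquad\sigma\in\{\pm1\}^n.$$

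A pair of types $i$ and $\sigma$ has $m=\sigma_i(1-a)^2/n$, and so $|m|\ge1/(12n)$.

Fix $f$ and draw one sample of each type $i$. Balls in $\mathbb R^D$ have VC dimension $D+1$ [16]. By Sauer's lemma, they cut the $n$ embedded samples in a set $\Pi\subset\{\pm1\}^n$ of at most $(16\mathrm e)^{D+1}$ patterns. For uniform $\sigma$, Massart's finite class lemma [17] gives

$$\mathbb E\max_{\pi\in\Pi}\frac{\langle\pi,\sigma\rangle}{n}\le\sqrt{\frac{2\ln|\Pi|}{n}}<0.7 .$$

Thus the pattern of the open unit ball around an embedded sample of type $\sigma$ disagrees with $\sigma$ in an expected fraction at least $0.15$ of the coordinates. Each disagreement is a misplaced pair. Pairs with one sample from each half have probability $\frac12$. By (3.2), the excess is at least

$$\frac12\cdot\frac{0.15}{12n}=\frac1{2560(D+1)}.\qquad∎$$

### A.6. Proof for Corollary 4.7

Choose $\kappa>0$ such that $A=\{h\le-\kappa\}$ has positive measure. By (3.1), $m\le-2\kappa$ on $A\times A$. A cover by $K$ balls partitions $A$ into sets $A_1,\dots,A_K$, within each of which every pair is misplaced. By (3.2), the excess is at least

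$$2\kappa\sum_i\mu(A_i)^2\ge2\kappa\,\mu(A)^2/K.$$

Conversely, use (A.4) with $q=C$ and $B=\lceil2/\delta\rceil$. Then $s=\bar s$, so the excess is at most $\delta$. The image lies in $B$ balls of radius two, each in a subspace of dimension $C+1$. By the usual packing argument, each is covered by $9^{C+1}$ open balls of radius $\frac12$. ∎
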